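# Feature Subsampling Governs the Size of Nearly Tight Formulations for Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing the input that maximizes the prediction of a random forest. Ideal mixed-integer formulations are known for one tree and for one feature, but a forest has many of both. We show that the size of a nearly tight formulation is governed by the number $m$ of candidate features drawn at each split, and much less by the dimension $d$. Consider the average, over the training randomness, of trees with depth at most $h$, at most $p$ leaves, leaf values in $[0,1]$, and fewer than $K$ thresholds per feature. For any data and any rule for choosing among the candidates, we give a formulation of size $(dK)^{O(mh\log p/\varepsilon^2)}$ whose linear relaxation is within an additive $\varepsilon$ of the optimum. The guarantee extends to $O(\varepsilon d/(mh^2\log d))$ linear constraints. Given access to the training procedure, it also holds with high probability for forests of $\Omega(d\log K/\varepsilon^2)$ trees. For a small constant $\varepsilon$ and $h^2\le p\le 2^h$, the exponent is optimal up to a factor $\log(dK)$ among linear and semidefinite formulations whose feasible region is independent of the leaf values. Under the randomized Gap Exponential Time Hypothesis, when $m$ is a power of $d$, time exponential in $m$ is needed even for depth-two CART forests.

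## 1 Introduction

A trained tree ensemble is often used as the objective of a decision problem. The features describe a price, a design or a treatment, and the decision-maker seeks the feature vector with the best predicted outcome. The standard approach is mixed-integer optimization (MIO) [5, 12, 16]. Its success depends on how close the linear relaxation is to the true optimum, because the relaxation both prunes the search and supplies the bounds used in verification.

Biggs and Perakis [6] gave a formulation that is ideal for one tree and another that is ideal for one feature. They also observed that the advantage of the second fades as the dimension grows. This leaves open the usual case of many trees and many features. For arbitrary ensembles that case is NP-hard [12, 16], and the general exact methods are exponential in the number of trees or of features [9].

A random forest, however, is not an arbitrary ensemble. Each split must use one of $m$ randomly drawn features [8]. Breiman used $m=1$ and $m\approx\log_2 d$, and $m\approx\sqrt d$ is a common default for classification. This device was introduced for statistical reasons. We show that it also changes the complexity of optimizing the trained model.

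### 1.1 Contributions

Throughout, leaf values lie in $[0,1]$ and errors are additive. Unless a number of trees is given, a forest means the average over all the training randomness.

We give a formulation with a level parameter $r$ and size $(dK)^{O(r+h)}$. Without side constraints, its integrality gap is at most
$$\sqrt{\frac{mh\ln p}{2r}}$$
(Theorem 1). This bound does not involve the dimension, the thresholds or the data. For fixed $\varepsilon$ and $K$ polynomial in $d$, it gives the following sizes.

| Candidates $m$ | Depth $h$ | Size for gap $\varepsilon$ |
|---|---|---|
| $O(1)$ | $O(1)$ | polynomial in $d$ |
| $O(\log d)$ | $O(\log d)$ | $\exp(O(\log^4 d))$ |
| $\sqrt d$ | $O(\log d)$ | $\exp(O(\sqrt d\log^3 d))$ |

By contrast, formulations that treat each tree separately can have gap close to $1/2$ already for $m=1$ and $h=2$ (Example 1).

Adding $q$ linear constraints increases the gap bound by only $O(qmh^2\log d/d)$ (Theorem 2). This addresses, for approximate tightness, the question about polyhedral constraints raised in [6]. We also treat finite ensembles with sufficiently many trees, including boosting with per-node feature sampling (Theorem 3). For unconstrained problems we obtain an approximation algorithm that grows additional trees (Corollary 4).

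We then prove lower bounds for a small constant gap. When $h^2\le p\le2^h$, formulations whose feasible region is independent of the leaf values need size $\exp(\Omega(\min\{d,mh\log p\}))$ in the worst case (Theorem 5). Each factor in $mh\log p$ is therefore necessary. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), when $m$ is a power of $d$, time $2^{\Omega(m)}$ is needed even for Breiman's own training method at depth two (Theorem 6).

The results are asymptotic. Our formulation is too large to build for typical practical parameters, and we report no experiments.

## 2 Preliminaries

### 2.1 Decision trees and random forests

Feature $i\in[d]$ has a range divided into $K\ge2$ intervals by points $\theta_{i0}<\dots<\theta_{iK}$. The interior points include every threshold that training can use. For CART, $K$ is at most quadratic in the number of observations.

A *cell* is a vector $c\in[K]^d$. A *decision* is a pair $(c,w)$ with
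$$\theta_{i,c_i-1}\le w_i\le\theta_{i,c_i}\quad(i\in[d]),\qquad Aw\le b,$$
where $A$ has $q\ge0$ rows. As in [6], a point on a threshold may be assigned to either side. All trees use the same assignment.

A split $(i,k)$ sends $c$ left if $c_i\le k$ and right otherwise. We identify a node with its *path* $v$, the sequence of splits and directions leading to it. The cells that follow $v$ form a possibly empty box $\mathcal L_v$. Every tree has depth at most $h$, at most $p$ leaves with $2\le p\le 2^h$, and a value $s_v\in[0,1]$ at each leaf $v$.

Training on a fixed data set produces a random tree $t$ with prediction $f^{(t)}$. The *forest* is the weighted list of its possible outcomes, and it predicts
$$F(c)=\mathbb E f^{(t)}(c)=\sum_v\sigma_v\,\mathbf 1\{c\in\mathcal L_v\},\qquad \sigma_v=\mathbb E\big[s_v\mathbf 1\{v\text{ is a leaf of }t\}\big].$$
The sum is over at most $(2dK)^h$ paths. We write $\mathrm{OPT}$ for the maximum of $F$ over decisions. For a distribution $\mu$ on cells, $F(\mu)$ is the mean of $F$.

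**Definition 1.** A forest is *$m$-diffuse* if, for every path $v$ and feature $i$,
$$\Pr(v\text{ is a node of }t\text{ and splits on }i)\le\frac md\,\Pr(v\text{ is a node of }t).$$

Suppose that each node draws a fresh uniform list of $m$ distinct features, and then either splits on one of them or becomes a leaf. The list at $v$ is independent of the event that $v$ is created, so the forest is $m$-diffuse. The resampling scheme, split criterion and leaf values can be arbitrary. Some implementations draw further candidates when the first ones admit no split. They are covered when this fallback is not triggered.

### 2.2 Mixed-integer optimization

We use the binary variables $x_{ik}=\mathbf 1\{c_i\le k\}$ of Mišić [16]. A polyhedron $Q$ in $(x,w,y)$ and auxiliary variables is a *valid formulation* if its points with binary $x$ project exactly onto the decisions, with $y=F(c)$. Its *size* is its number of variables and constraints. Its *gap* is $\max_Q y-\mathrm{OPT}$.

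## 3 Further relevant literature

MIO formulations of tree ensembles appear in [5, 6, 12, 13, 16]. Kim, Richard and Tawarmalani [13] describe the convex hull of one tree in the binary variables. Mišić [16] bounds the loss from truncating trees, and Biggs, Hariss and Perakis [5] study the loss from sampling trees. Feature subsampling has been studied for its statistical effects, for example on stability [14]. We know of no earlier work relating it to the strength of formulations.

Our formulation belongs to the hierarchy of Sherali and Adams [20]. Its analysis uses correlation rounding [4, 19], which was applied to dense constraint satisfaction problems in [11, 15, 21]. A forest can be written as such a problem, with arity $h$ and density as low as $m^{-h}$. The general bounds then require a level that grows at least like $m^h$. They give nothing for $m=\sqrt d$, even at depth two.

We obtain linear dependence on $m$ by following the path through a tree and using Definition 1 at one node at a time. Charging correlations to the entropy of a small system, here the current node, is an idea from Brandão and Harrow [7]. Our treatment of constraints is related to pipage rounding [2]. Our formulation lower bound combines a birthday construction in the style of [1] with a recent theorem of Pelleriti and Pokutta [18].

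### 3.1 Formulations that treat each tree separately

The formulations implemented in [5, 6, 13, 16] link different trees only through $x$ or $w$. None is stronger than the intersection of the convex hulls of the individual trees. That intersection does not benefit from feature subsampling in the worst case.

**Example 1.** Let $K=h=2$ and $m=1$. Each of the three internal nodes splits on an independent uniform feature. A leaf has value 1 if its path turns once left and once right, and value 0 otherwise. If a fraction $u$ of the coordinates of $c$ equal 1, then $F(c)=2u(1-u)$. Hence $\mathrm{OPT}\le1/2$.

Set $x_{i1}=1/2$ and $w_i=\theta_{i1}$ for all $i$. Consider a tree whose root feature is not repeated. Take a cell that is 1 on the root feature and 2 on the child features. This cell and its complement both have value 1, and their average is $x$. The intersection of the hulls therefore gives a bound of at least $1-2/d$.

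Branching does not repair this quickly. If at most $d/10$ variables $x_{i1}$ are fixed, the same argument applies to the trees that avoid them and gives a bound of at least $0.9^3-2/d$. For $d\ge100$, proving an upper bound of $0.7$ by branching on $x$ takes at least $2^{d/10}$ nodes.

## 4 A formulation with shared local distributions

In Example 1, different trees assume incompatible correlations between the features. We prevent this by making all trees share the joint distributions of small sets of features.

Fix $r\ge1$. For every $S\subseteq[d]$ with $|S|\le r+h$ and every $a\in[K]^S$, introduce a variable $\lambda_S(a)\ge0$. It represents the probability that $c_S=a$. Impose
$$\lambda_\emptyset=1,\qquad\sum_{k}\lambda_{S\cup\{i\}}(a,k)=\lambda_S(a)\quad(|S|<r+h,\ i\notin S).\tag{1a}$$
An event $E$ that involves at most $r+h$ features then has a well-defined probability $\lambda[E]$, which is linear in $\lambda$. Set
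$$x_{ik}=\lambda[c_i\le k],\qquad y=\sum_v\sigma_v\,\lambda[c\in\mathcal L_v].\tag{1b}$$
For $|S|<r$ and $a\in[K]^S$, introduce $w^{S,a}\in\mathbb R^d$, with $w=w^\emptyset$, and impose
$$\sum_k\theta_{i,k-1}\lambda[c_S=a,c_i=k]\le w_i^{S,a}\le\sum_k\theta_{ik}\lambda[c_S=a,c_i=k],\tag{1c}$$
$$Aw^{S,a}\le\lambda_S(a)\,b.\tag{1d}$$
Constraint (1c) is the projected formulation of [6], applied to one feature after conditioning on $c_S=a$. We call the resulting polyhedron $Q^r$. Its size is $(q+1)(dK)^{O(r+h)}$.

The formulation is valid. If $x$ is binary, all the local distributions are point masses at one cell $c$, and (1c) and (1d) make $(c,w)$ a decision. Conversely, a decision gives a feasible point with these point masses and $w^{S,a}=\mathbf 1\{c_S=a\}\,w$.

**Theorem 1 (Gap independent of the dimension).** *For an $m$-diffuse forest with $q=0$, the gap of $Q^r$ is at most*
$$\gamma_r=\sqrt{\frac{mh\ln p}{2r}}.$$
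*In particular, for $0<\varepsilon\le1$, gap $\varepsilon$ is attained with size $(dK)^{O(mh\log p/\varepsilon^2)}$.*

The proof is in Appendix A. It rounds a feasible point by sampling the values of fewer than $r$ random features from $\lambda$, and then sampling the other features independently.

At any given depth, the node reached in a tree carries at most $\ln p$ units of information. After the conditioning, it therefore reveals at most $(\ln p)/r$ about a uniformly chosen feature. The tree chooses its next feature adaptively, but Definition 1 limits its advantage over a uniform choice to a factor $m$. These losses add over the $h$ levels.

### 4.1 Extensions to additional constraints and finite ensembles

Independent sampling satisfies $Aw\le b$ only in expectation. Diffuseness lets us satisfy it exactly at little cost, because a path rarely meets a given small set of features twice.

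**Theorem 2 (Polyhedral constraints).** *For an $m$-diffuse forest with $q$ linear constraints and a nonempty set of decisions, the gap of $Q^r$ is at most $\gamma_r+\rho$, where*
$$\rho=\frac{4qmh^2(1+\ln d)}{d}.$$

This is proved in Appendix B. There is no assumption on the coefficients of $A$.

Now consider a finite ensemble $\bar f=\frac1T\sum_{j=1}^Tf^{(t_j)}$. Assume that each tree is $m$-diffuse conditionally on the trees before it. This covers independent trees, and also boosting with per-node feature sampling once the leaf values are scaled to $[0,1]$.

Let $F$ be the average of the $T$ conditional means. It is an $m$-diffuse forest, since Definition 1 is preserved under mixing. For independent, identically trained trees it is the forest of Section 2.1. Let $\hat\sigma_v$ be the coefficients of $\bar f$, and put $\hat y=\sum_v\hat\sigma_v\lambda[c\in\mathcal L_v]$.

**Theorem 3 (Finite ensembles).** *Suppose that a decision exists. Let $0<\eta<1$ and $\delta=\sqrt{(d\ln K+\ln(2/\eta))/(2T)}$.*

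*(i) Build $Q^r$ for $F$, and add the output variable $\hat y$ and the inequality $\hat y\le y+\delta$. With probability at least $1-\eta$, this is a valid formulation of $\bar f$ with gap at most $\gamma_r+\rho+2\delta$.*

*(ii) The formulation $Q^r$ built from the $T$ trees alone is always valid for $\bar f$. Its expected gap is at most $\gamma_r+\rho+2\sqrt{p(2dK)^h/T}$.*

Part (i) needs only about $d\log K/\varepsilon^2$ trees, but it uses the coefficients of $F$. These can be estimated by growing more trees, which also gives an algorithm.

**Corollary 4.** *Let $q=0$ and $0<\varepsilon\le1$, and suppose that independent trees of an $m$-diffuse forest can be grown at unit cost. In time $(dK)^{O(mh\log p/\varepsilon^2)}$ one can, with probability at least $9/10$, estimate $\mathrm{OPT}$ within $\varepsilon$ and find a cell with $F(c)\ge\mathrm{OPT}-\varepsilon$.*

Both results are proved in Appendix C. On the event in Theorem 3(i), the cell found is also $(\varepsilon+2\delta)$-optimal for $\bar f$.

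## 5 Lower bounds

### 5.1 Linear and semidefinite formulations

Fix the shapes and weights of the trees, and let the leaf values vary. A *value-independent formulation* consists of a polyhedron or spectrahedron $P$ and a point of $P$ for each cell. For each choice of leaf values, it provides an affine function that equals $F(c)$ at the point for $c$. Its gap is the supremum of this function over $P$, minus $\mathrm{OPT}$.

Here size counts only the inequalities, or the order of the semidefinite matrix. Both $Q^r$ and the formulations in Section 3.1 are value-independent.

**Theorem 5 (Optimality of the exponent).** *There are constants $\varepsilon_0,c_0,D_0>0$ with the following property. Let $1\le m\le d$, $h\ge2$ and $h^2\le p\le2^h$, and suppose that*
$$D=\min\{d,\ mh\log_2p\}\ge D_0.$$
*There is a forest grown with $m$ random candidates per node, with $K=3$, $q=0$, depth at most $h$ and at most $p$ leaves per tree, such that every value-independent formulation with gap at most $\varepsilon_0$ for all leaf values in $[0,1]$ has size at least $e^{c_0D}$.*

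When $q=0$, the formulation $Q^d$ has gap zero, because $\lambda_{[d]}$ is a distribution on cells. Together with Theorem 1, this places the worst-case size for gap $\varepsilon_0$ between $\exp(\Omega(D))$ and $\exp(O(D\log(dK)))$.

The proof, in Appendix D, embeds a sparse problem on about $D$ variables in a forest. A tree first reads about $\log p$ variables. It then inspects about $mh$ candidates in search of a neighbor of one of them. This search succeeds with constant probability.

**Lemma 1.** *Let $m,d,h,p,D$ be as in Theorem 5, without the requirement $D\ge D_0$. Let $H$ be a graph with an even number $N\le D$ of vertices and maximum degree at most $\Delta$. Give each edge a function $\psi_{jj'}:\{0,1\}^2\to[0,1]$, and let $\Psi(u)=\sum_{jj'}\psi_{jj'}(u_j,u_{j'})$. There are a forest with the parameters in Theorem 5, cells $c(u)$, and a number $\beta\ge1/(26(\Delta+1)N)$ such that*
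$$F(c(u))=\beta\Psi(u)\quad(u\in\{0,1\}^N),\qquad\mathrm{OPT}=\beta\max_u\Psi(u).$$
*Only the leaf values depend on the functions $\psi_{jj'}$.*

### 5.2 Forests trained by CART

Lemma 1 uses a specially designed split rule. The dependence on $m$ is also present for the standard rule. By a *CART forest* we mean Breiman's method with bootstrap samples, $m$ candidates per node, the squared-error criterion, uniformly random tie-breaking, and mean responses at the leaves.

Randomized Gap-ETH [10, 15] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

**Theorem 6 (Hardness for CART).** *There is a constant $\varepsilon_1>0$ such that the following holds for every fixed rational $\kappa\in(0,1]$ and $m=\lceil d^\kappa\rceil$. Given data with $d$ binary features and binary responses, it is NP-hard to estimate the maximum of the depth-two CART forest within $\varepsilon_1$. Under randomized Gap-ETH, this cannot be done in time $2^{o(m)}$ times a polynomial in the input size.*

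The proof is in Appendix E. For $m=\lceil\sqrt d\rceil$ and depth two, the running time is therefore $\exp(O(\sqrt d\log d))$ by Corollary 4, apart from a polynomial factor in the data size. Under Gap-ETH it cannot be $\exp(o(\sqrt d))$.

## 6 Conclusions and future work

For additive approximation, a random forest behaves like a problem with about $mh\log p$ features, however large its actual dimension. Formulations can exploit this when trees share joint distributions of features, and the resulting exponent is optimal up to a logarithmic factor in the setting of Theorem 5.

Several questions remain. We do not determine the best dependence on $\varepsilon$, or whether the factor $\log(dK)$ is needed. Our guarantees for finite ensembles say nothing when there are far fewer trees than features. It would also be useful to test whether a small, adaptively chosen part of (1a) closes much of the gap in practice.

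## Appendix A Proof of Theorem 1

Fix a point of $Q^r$. Draw independent uniform features $i_1,\dots,i_r$ and an independent uniform index $j\in\{0,\dots,r-1\}$. Set $S=\{i_1,\dots,i_j\}$ and draw $a$ from $\lambda_S$.

Let $\mu^{S,a}$ be the product distribution with marginals $\mu_i^{S,a}(k)=\lambda[c_i=k\mid c_S=a]$. We prove, for any $q$, that
$$y\le\mathbb E_{S,a}F(\mu^{S,a})+\gamma_r.\tag{2}$$
When $q=0$, every $F(\mu^{S,a})$ is at most $\mathrm{OPT}$, so (2) gives the theorem.

For a path $v$ of length less than $h$ and a feature $i$, let $\alpha_{v,i}^{S,a}$ be the law of $c_i$ under $\lambda$, given $c\in\mathcal L_v$ and $c_S=a$. Define
$$J(v,i)=\mathbb E_S\sum_a\lambda[c\in\mathcal L_v,\,c_S=a]\ \mathrm{KL}\big(\alpha^{S,a}_{v,i}\,\big\|\,\mu_i^{S,a}\big)\ge0,$$
omitting terms of probability zero. Here KL is relative entropy with natural logarithms. All these events involve at most $r+h$ features. Note that $J(v,i)$ depends on the path $v$ but not on the rest of the tree.

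**Step 1: a node reveals little about an average feature.** Fix a tree $t$ and $0\le\ell<h$. Let $\mathcal N_\ell$ consist of its nodes at depth $\ell$ and its leaves at smaller depth. Then $|\mathcal N_\ell|\le p$.

For $|U|\le r$, define a joint law of a node $V\in\mathcal N_\ell$ and $c_U$ by
$$\Pr(V=v,\,c_U=a)=\lambda[c\in\mathcal L_v,\,c_U=a].$$
Splitting a node divides its mass between its two children. By induction on $\ell$, these numbers sum over $v$ to $\lambda_U(a)$, so they do define a probability law. By (1a), the laws for different $U$ are consistent under marginalization.

Let $\varphi(U)=I(V;c_U)$ be the mutual information. Then $\varphi(\emptyset)=0$ and $\varphi(U)\le\ln p$. The chain rule, applied within the law for $S\cup\{i\}$, gives
$$\mathbb E_S\big[\varphi(S\cup\{i\})-\varphi(S)\big]=\mathbb E_S\,I(V;c_i\mid c_S)=\sum_{v\in\mathcal N_\ell}J(v,i).$$
Average over $i$. The left side telescopes in $j$, and hence
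$$\frac1d\sum_i\sum_{v\in\mathcal N_\ell}J(v,i)=\frac1r\,\mathbb E\,\varphi(\{i_1,\dots,i_r\})\le\frac{\ln p}r.\tag{3}$$

**Step 2: comparing the distributions of the leaf.** Fix $t$, $S$ and $a$, and write $\mu=\mu^{S,a}$. For each node $v$, put
$$P(v)=\lambda[c\in\mathcal L_v\mid c_S=a],\qquad M(v)=\mu(\mathcal L_v).$$
Both are unit flows from the root, so both give distributions on the leaves. If $P(v)>0$, every side of the box $\mathcal L_v$ has positive marginal probability, and so $M(v)>0$.

By the chain rule, the relative entropy of the two leaf distributions is a sum over internal nodes $v$. The term for $v$ is $P(v)$ times the relative entropy of the two branching probabilities at $v$.

Suppose $v$ splits on feature $i$, and let $B$ be the $i$th side of $\mathcal L_v$. Under $P$, the branch is determined by a value of $c_i$ drawn from $\alpha=\alpha_{v,i}^{S,a}$, which is supported on $B$. Under $M$, it is determined in the same way by a value drawn from $\mu_i(\cdot\mid B)$, since $\mu$ is a product. By data processing, the relative entropy at $v$ is at most
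$$\mathrm{KL}\big(\alpha\,\|\,\mu_i(\cdot\mid B)\big)=\mathrm{KL}(\alpha\,\|\,\mu_i)+\ln\mu_i(B)\le\mathrm{KL}(\alpha\,\|\,\mu_i).$$
This argument allows repeated splits on one feature. Writing $i(v)$ for the feature split at $v$, we obtain
$$\mathbb E_{S,a}\,\mathrm{KL}(P\|M)\le\sum_{v\text{ internal in }t}J(v,i(v)).\tag{4}$$

**Step 3: averaging over the tree.** Apply (4), then Definition 1, then (3) at each depth. With $v$ ranging over paths of length less than $h$,
$$\begin{aligned}
\mathbb E_{t,S,a}\,\mathrm{KL}(P\|M)&\le\sum_{v}\sum_i\Pr(v\text{ is a node and splits on }i)\,J(v,i)\\
&\le m\,\mathbb E_t\sum_{v\text{ a node of }t}\frac1d\sum_iJ(v,i)\ \le\ \frac{mh\ln p}r.
\end{aligned}$$

Finally, the mean leaf value under $P$, averaged over $t,S,a$, is $y$. Under $M$ it is $\mathbb E_{S,a}F(\mu^{S,a})$. Leaf values lie in $[0,1]$, so the difference is at most the expected total variation distance. Pinsker's inequality and Jensen's inequality bound this by $\sqrt{\mathbb E\,\mathrm{KL}(P\|M)/2}\le\gamma_r$. This proves (2). ∎

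## Appendix B Proof of Theorem 2

Assume $q\ge1$. By (2), there is a pair $(S,a)$ with $\lambda_S(a)>0$ such that $\mu=\mu^{S,a}$ satisfies $F(\mu)\ge y-\gamma_r$. Put $\bar w=w^{S,a}/\lambda_S(a)$. By (1d), $A\bar w\le b$. By (1c), for each $i$ there is $\xi_i\in[0,1]$ such that the points
$$\omega_{ik}=(1-\xi_i)\theta_{i,k-1}+\xi_i\theta_{ik}$$
satisfy $\sum_k\mu_i(k)\omega_{ik}=\bar w_i$.

For a product distribution $\nu$, write $w(\nu)_i=\sum_k\nu_i(k)\omega_{ik}$. We modify $\mu$ in steps that preserve $Aw(\mu)$. Call feature $i$ *fractional* if $\mu_i$ is not a point mass. The *walk* is the path taken by $c\sim\mu$ through an independent random tree.

**One step.** Suppose there are $n\ge2q$ fractional features. Let $g_i$ be the probability that the walk splits on $i$. Then $\sum_ig_i\le h$. Let $G$ consist of the $2q$ fractional features with the smallest $g_i$. The walk splits on $G$ with probability at most $2qh/n$.

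The walk visits a path $v$ with probability $\mu(\mathcal L_v)\Pr(v\text{ is a node})$. By Definition 1, given that it visits $v$, its next split is on $G$ with probability at most $2qm/d$. Sum this over the paths that already contain a split on $G$, one depth at a time. This gives
$$\Pr(\text{the walk has at least two splits on }G)\le\frac{2qh}n\cdot h\cdot\frac{2qm}d=\frac{4q^2mh^2}{nd}.\tag{5}$$

For product distributions $\nu$ that agree with $\mu$ outside $G$, let $\Lambda(\nu)$ be the sum of $\sigma_v\nu(\mathcal L_v)$ over paths with at most one split on $G$. This function is affine in $(\nu_i)_{i\in G}$. We have $F(\nu)\ge\Lambda(\nu)$, and $F(\mu)-\Lambda(\mu)$ is at most the bound in (5).

Maximize $\Lambda(\nu)$ subject to $Aw(\nu)=Aw(\mu)$. This linear program has nonnegative variables and $3q$ equations, of which $2q$ are normalizations. It is feasible at $\mu$. An optimal vertex has at most $3q$ positive entries, so at most $q$ features of $G$ remain fractional.

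Replace $\mu$ by this vertex. The number of fractional features falls by at least $q$, and $F(\mu)$ falls by at most the bound in (5).

**Total loss.** The successive values of $n$ lie in $[2q,d]$ and differ by at least $q$. Their reciprocals sum to at most $(\ln d)/q$. The steps therefore lose at most $4qmh^2(\ln d)/d$ in total.

At the end, fewer than $2q$ features are fractional. Set $w=w(\mu)$, so that $Aw\le b$. For a nonfractional feature, let $c_i$ be the atom of $\mu_i$. For a fractional feature, let $c_i$ index any interval containing $w_i$. Then $(c,w)$ is a decision.

Its path differs from the walk only if the walk splits on a fractional feature, which has probability at most $2qmh/d$. Hence $F(c)\ge y-\gamma_r-\rho$. ∎

## Appendix C Proofs of Theorem 3 and Corollary 4

**Theorem 3(i).** For a fixed cell, $T(\bar f(c)-F(c))$ is a sum of $T$ martingale differences. Each lies, conditionally on the past, in an interval of length one. The Azuma–Hoeffding inequality and a union bound over the $K^d$ cells give $\max_c|\bar f(c)-F(c)|\le\delta$ with probability at least $1-\eta$.

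On this event the added inequality removes no decision. By Theorems 1 and 2, every feasible point satisfies
$$\hat y\le\mathrm{OPT}+\gamma_r+\rho+\delta\le\max\bar f+\gamma_r+\rho+2\delta,$$
where the maximum is over decisions.

**Theorem 3(ii).** Let $\tau=\sum_v|\hat\sigma_v-\sigma_v|$, and let $\pi_v=\frac1T\sum_j\Pr(v\text{ is a leaf of }t_j)$. Orthogonality of martingale differences gives $\mathbb E(\hat\sigma_v-\sigma_v)^2\le\pi_v/T$. Since $\sum_v\pi_v\le p$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\tau\le\sqrt{p(2dK)^h/T}.\tag{6}$$
Constraints (1a), (1c) and (1d) do not depend on the trees. At every point satisfying them, $|\hat y-y|\le\tau$. Also $|\bar f(c)-F(c)|\le\tau$ for every cell. The gap is therefore at most $\gamma_r+\rho+2\tau$. ∎

**Corollary 4.** Choose $r$ with $\gamma_r\le\varepsilon/2$, and grow $T=\lceil p(2dK)^h(160/\varepsilon)^2\rceil$ trees. By (6) and Markov's inequality, $\tau\le\varepsilon/16$ with probability at least $9/10$. Round the leaf values to a grid of spacing at most $\varepsilon/(16p)$ to control their encoding length. After this, $\tau\le\varepsilon/8$.

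Maximize $\hat y$ over $Q^r$. At the solution, $y\ge\mathrm{OPT}-2\tau$. By (2), some pair $(S,a)$ has $\bar f(\mu^{S,a})\ge\mathrm{OPT}-3\tau-\gamma_r$.

For every pair $(S,a)$ with $|S|<r$ and $\lambda_S(a)>0$, round $\mu^{S,a}$ to a cell by the method of conditional expectations for $\bar f$. Return the cell $c$ with the largest $\bar f(c)$. Then
$$F(c)\ge\mathrm{OPT}-4\tau-\gamma_r\ge\mathrm{OPT}-\varepsilon,$$
and $\bar f(c)$ is within $\varepsilon$ of $\mathrm{OPT}$. All steps take time $(dK)^{O(r+h)}$. ∎

## Appendix D Proofs of Lemma 1 and Theorem 5

### D.1 Proof of Lemma 1

Assign a class of $\lfloor d/N\rfloor$ features to each vertex of $H$, and leave the other features unassigned. Each class contains at least a fraction $1/(2N)$ of the features. The *bit* of feature $i$ is $\mathbf 1\{c_i\ge2\}$, and the split $(i,1)$ reads it.

By Vizing's theorem, the edges of $H$ can be partitioned into $\Delta+1$ matchings, some possibly empty. Complete each to a perfect matching by adding pairs whose function $\psi$ is zero. Put $\ell_0=\min\{N,\lfloor\frac12\log_2p\rfloor\}$. Then
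$$1\le\ell_0\le h/2,\qquad\ell_0mh\ge N/4.$$

**The tree.** Choose one of the perfect matchings uniformly. Every node draws a uniformly ordered list of $m$ distinct candidates. At depths below $\ell_0$, a node reads the bit of its first candidate. Call the features read in this way along a path its *initial* features.

At depths $\ell_0,\dots,h-1$, call a candidate *wanted* if its class is matched to the class of an initial feature.

- If there is a wanted candidate, read the bit of the first one, $i'$. Let $i$ be the first initial feature in the partner class. Both children are leaves, whose values are the function $\psi$ of this pair of classes evaluated on the bits of $i$ and $i'$.
- Otherwise, split on the first candidate $i$ at $(i,2)$. The right child is a leaf of value zero, and the left child continues.

Any remaining node at depth $h$ is a leaf of value zero. The tree has at most $2^{\ell_0}(h-\ell_0+1)\le\sqrt p\cdot h\le p$ leaves.

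**Its mean.** Changing a coordinate from 3 to 2 preserves every bit and can only avoid a zero leaf. It therefore suffices to consider $c\in\{1,2\}^d$.

For such a cell, the lists met along the path are independent, and their law does not depend on $c$. Let $\pi$ be the probability of finding a wanted candidate. By symmetry, it is the same for every perfect matching.

Given the matching, the law of the selected pair $(i,i')$ is invariant under all permutations of the features that map classes to classes and preserve the matching. These act transitively on ordered pairs of features in matched classes. Given success, the pair is therefore uniform.

Let $u_j$ be the fraction of features in class $j$ with bit 1, and extend $\Psi$ multilinearly. We obtain
$$F(c)=\beta\Psi(u),\qquad\beta=\frac{2\pi}{(\Delta+1)N}.$$
A multilinear function attains its maximum over the cube at a vertex. Define $c(u)$ by setting every feature of class $j$ to $1+u_j$, and every unassigned feature to 1. Both identities of the lemma follow.

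**The success probability.** Let $X\le\ell_0$ be the number of distinct classes among the initial features. Using $1-e^{-z}\ge z/(1+z)$,
$$\mathbb EX\ge N\big(1-e^{-\ell_0/(2N)}\big)\ge\ell_0/3.$$
Each later list contains no wanted feature with probability at most $e^{-mX/(2N)}$, and there are at least $h/2$ such lists available. By concavity in $X$,
$$\pi\ge\mathbb E\big[1-e^{-mhX/(4N)}\big]\ge\frac{\mathbb EX}{\ell_0}\big(1-e^{-\ell_0mh/(4N)}\big)\ge\frac13\cdot\frac1{17}.$$
This gives the stated bound on $\beta$. ∎

### D.2 Proof of Theorem 5

We use the following case of [18, Main Theorem 3(i)].

> There are constants $L,\kappa_0>0$ such that, for every sufficiently large $n$, there is a system of $Ln$ linear forms over $\mathbb F_2$ in $3n$ variables, with three variables in each form and each variable in $L$ forms, that has the following property. Let $P$ be a polyhedron or spectrahedron with a fixed point for each assignment. Suppose that, for every right-hand side, some affine function equals the number of satisfied equations at these points, and is at most $0.8Ln$ on $P$ whenever no assignment satisfies more than $0.6Ln$ equations. Then $P$ has size at least $e^{\kappa_0n}$.

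Take $n=\lfloor D/(8L)\rfloor$ and form the usual conflict graph $H$. It has a vertex for each equation and each assignment of that equation's three variables. Two vertices are adjacent if they disagree on a shared variable. Thus $N=8Ln\le D$, and all degrees lie between 7 and $\Delta=24L$. The graph does not depend on the right-hand side.

Given a right-hand side, let $a_j=1$ if vertex $j$ satisfies its equation, and $a_j=0$ otherwise. Define
$$\Phi(u)=\sum_ja_ju_j-\sum_{jj'\in E(H)}u_ju_{j'}.$$
Removing one endpoint of a selected edge does not decrease $\Phi$. Its maximum is therefore attained at a stable set, and it equals the maximum number of satisfied equations. If $u$ marks the restrictions of one global assignment, then $\Phi(u)$ is exactly the number of equations that assignment satisfies.

Apply Lemma 1 with
$$\psi_{jj'}(u_j,u_{j'})=\frac12\Big(1+\frac{a_ju_j}{\deg j}+\frac{a_{j'}u_{j'}}{\deg j'}-u_ju_{j'}\Big)\in[0,1].$$
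Then $\Psi=(|E(H)|+\Phi)/2$, and only the leaf values depend on the right-hand side.

Take a value-independent formulation of this forest with gap at most $\varepsilon_0$. Represent each global assignment by the point for its cell $c(u)$. Multiply the affine objective by $2/\beta$ and subtract $|E(H)|$. The resulting function equals the number of satisfied equations at each of these points. On $P$, it exceeds the optimum by at most
$$2\varepsilon_0/\beta\le416\,\varepsilon_0(\Delta+1)Ln.$$
For $\varepsilon_0=1/(2080(\Delta+1))$, this is at most $0.2Ln$. The quoted theorem then gives size at least $e^{\kappa_0n}=e^{\Omega(D)}$. ∎

## Appendix E Proof of Theorem 6

There is a constant $\zeta>0$ for which it is NP-hard to estimate, within $\zeta$, the largest fraction of edges cut in a cubic graph [3, 17]. The reductions from sparse gap 3-SAT have linear size. Under randomized Gap-ETH, and for $\zeta$ small enough, this task therefore takes time $2^{\Omega(n)}$ on $n$ vertices.

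Given such a graph, fix a large constant $C$. Choose $d$ polynomial in $n$ so that $Cn\le m=O(n)$. Give each vertex a class of $\lfloor d/n\rfloor$ identical binary features, and make the remaining features identically zero. Let $e_j$ be the indicator vector of class $j$. The data consist of:

- $n^{20}$ copies of $e_j$ with response 1, for each vertex $j$;
- $n^{12}$ copies of $e_j+e_{j'}$ with response 0, for each edge $jj'$;
- $n^{50}$ copies of the zero vector with response 0.

**The bootstrap sample.** Let $X_j$, $Y_{jj'}$ and $Z$ be the corresponding counts in a bootstrap sample. Their variances are at most their means. By Chebyshev's inequality, with probability $1-o(1)$ we have, for all vertices and edges,
$$|X_j-n^{20}|\le n^{11},\qquad|Y_{jj'}-n^{12}|\le n^7,\qquad Z\ge n^{50}/2.$$

Given the sum $M$ of two counts of the same type, either count is binomial with parameters $M$ and $1/2$. Each of its values has probability $O(M^{-1/2})$. By a union bound, with probability $1-o(1)$ all the $X_j$ differ pairwise by more than $n^{7.5}$, and all the $Y_{jj'}$ are distinct. Assume these events from now on.

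**The splits.** CART maximizes the sum, over the two children, of the squared total response divided by the number of observations. Consider a node containing the zero vector. Let $W_j=O(n^{12})$ be the number of edge observations at $j$ in this node. A split on a class $j$ that has not yet been used has score
$$\frac{X_j^2}{X_j+W_j}+o(1)=X_j-W_j+O(n^4).$$

At the root, every $W_j$ is $3n^{12}+O(n^7)$. The root therefore uses the candidate class $j$ with the largest $X_j$.

In the left child, where class $j$ is zero, a neighbor $j'$ of $j$ has $W_{j'}=2n^{12}+O(n^7)$. Every other available class has $W_{j'}=3n^{12}+O(n^7)$. Any neighbor thus beats any non-neighbor, and the neighbors are ranked by $X_{j'}$.

In the right child, only neighbors of $j$ give nontrivial splits. The best is the one with the largest $Y_{jj'}$.

The root list contains a feature from some class with probability $1-o(1)$. Each child's list misses all three neighbors with probability at most $e^{-3m/(2n)}\le e^{-C}$.

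Now consider an idealized tree that always follows the three rankings above. It breaks ties uniformly, and it chooses a uniform eligible feature when its list contains none. The actual tree has the same splits with probability at least $1-2e^{-C}-o(1)$.

The joint law of the counts is invariant under permuting the $X_j$, and separately under permuting the $Y_{jj'}$. The lists are also symmetric. In the idealized tree, the root class is therefore uniform, and given the root class, each child uses a uniform neighbor. The features chosen within these classes are independent and uniform.

**The prediction.** When the actual and idealized splits agree, a leaf has mean response $1-o(1)$ if exactly one of its two features equals 1, and $o(1)$ otherwise. Let $u_j$ be the fraction of the features in class $j$ that the input sets to 1. Uniformly over inputs,
$$\Big|F(c)-\frac1{|E|}\sum_{jj'\in E}\big(u_j(1-u_{j'})+(1-u_j)u_{j'}\big)\Big|\le2e^{-C}+o(1).$$
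The average over edges is multilinear in $u$, so its maximum is the largest fraction of edges cut.

Choose $C$ so that the error is at most $\zeta/2$ for large $n$, and set $\varepsilon_1=\zeta/2$. The data have size polynomial in $n$, and $m=O(n)$. Both claims follow. ∎
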